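# A Two-Sided Gordon Inequality for Kronecker-Structured Embeddings of Arbitrary Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants depending only on the order $d$, the expected inner-product distortion of an embedding with rank-1 Gaussian rows on an arbitrary set of tensors. The upper bound extends to subgaussian factors. Earlier sharp results covered products of sets of vectors, or the worst case over finite sets. For Tensor-SRHT on product sets, we replace Jiang's $\gamma_{2/d}$ functionals by the product of the Gaussian widths, which is optimal in the worst case up to logarithms. We give applications to low-rank and sparse tensors.

## 1 Introduction

Gordon's inequality reduces a quadratic question, whether a random matrix preserves the geometry of a set, to the supremum of a linear process. Jiang [12] obtained an analogue for matrices with Kronecker-structured rows acting on rank-1 signals. We remove the restriction on the signals and identify the linear processes that govern the answer. We start from the unstructured case.

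### 1.1 Gordon's inequality for unstructured matrices

For a bounded set $T$, write $R=\sup_{x\in T}\|x\|_2$, $\|z\|_T=\sup_{x\in T}|\langle z,x\rangle|$, and $w(T)=\mathbb E\|g\|_T$ with $g$ standard Gaussian. The distortion of a matrix $S$ on $T$ is
$$\delta(T)=\sup_{x,y\in T}|\langle Sx,Sy\rangle-\langle x,y\rangle| .$$

**Theorem 1** (Gordon [11]; two-sided form by Koltchinskii and Lounici [13]). *If $S$ has $m$ rows and i.i.d. $N(0,1/m)$ entries, then*
$$\mathbb E\,\delta(T)\asymp \frac{R\,w(T)}{\sqrt m}+\frac{w(T)^2}{m}.$$

### 1.2 Contributions

We study $S=m^{-1/2}A$, where $A$ has rows $X_i=v_i^1\otimes\cdots\otimes v_i^d\in(\mathbb R^n)^{\otimes d}$. For $T^j\subset\mathbb S^{n-1}$, put $w_j=w(T^j)$ and $T^\otimes=\{u^1\otimes\cdots\otimes u^d:u^j\in T^j\}$. For fixed $d$ and both ensembles defined below, Theorem 2 of [12] states that squared norms on $T^\otimes$ are preserved within $\epsilon$ once
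$$m\gtrsim\epsilon^{-2}\Big(\sum_j\gamma_{2/d}(T^j)\Big)^2.\tag{1}$$
Our results are as follows.

1. For Tensor-Subgaussian and **every** bounded set of tensors, $\mathbb E\,\delta(T)\lesssim(M+\Gamma^2)/m$. Here $M$ and $\Gamma$ are expected suprema of linear processes. For Gaussian factors the **reverse inequality holds for every $T$ and every $m$** (Theorem 2).
2. For Tensor-SRHT on $T^\otimes$, it suffices to take $m\gtrsim\epsilon^{-2}\prod_jw_j^2$, up to powers of $\log n$. Some sets need this many rows (Theorem 3).
3. We deduce a bound linear in the rank for structured low-rank tensors, and the exact order of the distortion on sparse tensors (Section 6).

**Definition 1** (Tensor-Subgaussian). The rows are i.i.d. copies of $X=v^1\otimes\cdots\otimes v^d$. The factors are independent, with $\mathbb E\langle v^j,u\rangle^2=\|u\|_2^2$ and $\|\langle v^j,u\rangle\|_{L_p}\le\kappa\sqrt p\,\|u\|_2$ for $p\ge2$.

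Multiplying the factors by random signs leaves $\delta(T)$ unchanged, so we take them symmetric.

**Definition 2** (Tensor-SRHT). Let $H$ be the $n\times n$ Walsh–Hadamard matrix with entries $\pm1$, and let $D_1,\dots,D_d$ be independent diagonal matrices of random signs. Each $v_i^j$ is a row of $HD_j$, sampled uniformly and independently.

Throughout, $c$, $C$ and the constants in $\lesssim,\asymp$ depend only on $d$ and $\kappa$.

## 2 Related Work

For subgaussian factors and product sets, (1) is superseded by the multi-product inequality of Chen and Sanz-Alonso [9, Theorem 2.2]. It gives
$$\mathbb E\,\delta(T^\otimes)\lesssim\frac{\sum_jw_j}{\sqrt m}+\frac{\prod_j(w_j^2+\log m)}{m}.\tag{2}$$
This is the closest result to Theorem 2. Its proof chains over the individual factors and needs the product structure.

Beyond product sets, Ahle et al. [3] treat finite sets. Beretta and Musco [8] embed $k$-dimensional subspaces with $O(\epsilon^{-2}k\log^{d+1}(k/\epsilon))$ rows. For general sets and $d=2$, Chen and Jin [10] give an upper bound involving $\gamma_1$, which is quadratic in the dimension for a subspace. For Hadamard-based maps, Oymak, Recht and Soltanolkotabi [17] cover general sets when $d=1$, and Bamberger, Krahmer and Ward [5] cover finite sets for all $d$.

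Our Lemma 1 is a form of the Adamczak–Latała–Meller conjecture [2]. Bednorz, Martynek and Meller [7] proved the quadratic case, and Zhao [23] proved the general case through a convex-order comparison. We claim no priority for that principle, and give a short direct proof of the form we need.

We also use van Handel's subgaussian comparison theorem [22] and the decomposition theorem of Bednorz, Martynek and Talagrand [6, 21]. Stopping a chain adaptively is an idea from Ossiander [16]. Treating the largest coordinates separately follows Mendelson [15]. Controlling a selection through its entropy is in the spirit of Russo and Zou [19].

## 3 Pinned Rows and a Single-row Comparison

Let $g^1,\dots,g^d$ be independent standard Gaussian vectors. Write $g^J=\bigotimes_{j\in J}g^j$, $g^\emptyset=1$ and $G=g^{[d]}$. Subscripts indicate independent copies, and modes are always arranged in their original order. For a tensor $y$ on the modes $K\subset[d]$ and $p\ge2$, set
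$$|y|_p=\|\langle y,g^K\rangle\|_{L_p},\qquad \mathcal Z_p^K=\{z:\langle z,y\rangle\le|y|_p\text{ for all }y\}.$$
In particular $\mathcal Z_p^\emptyset=[-1,1]$. Latała's theorem [14] states that
$$|y|_p\asymp\sum_{\mathcal P}p^{|\mathcal P|/2}\|y\|_{\mathcal P},\qquad \|y\|_{\mathcal P}=\sup_{\|z^B\|_2\le1}\Big\langle y,\bigotimes_{B\in\mathcal P}z^B\Big\rangle,\tag{3}$$
where $\mathcal P$ runs over partitions of $K$. So, up to constants, $\mathcal Z_p^K$ is the convex hull of products of blocks of length $\sqrt p$.

**Definition 3** (Pinned row). A pinned row of level $p$ is a random tensor $g^J\otimes z$ with $J\neq\emptyset$ and deterministic $z\in\mathcal Z_p^{J^c}$.

A row chosen from $e^p$ candidates has density at most $e^p$ with respect to the original law. The first lemma says that such a choice gains no more than pinning some of the factors.

**Lemma 1** (Tilted rows). *Let $\mu$ be the law of $X$ in Definition 1, let $p\ge2$, and let $Y$ have law at most $e^p\mu$. For every convex Lipschitz $\Phi$,*
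$$\mathbb E\Phi(Y)\le\max_{J\subset[d]}\ \sup_{z\in\mathcal Z_p^{J^c}}\mathbb E\Phi(Cg^J\otimes z).$$

Conversely, ordinary rows can imitate a pinned one. Write $U\le_{cx}V$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(V)$ for all convex $\Phi$.

**Lemma 2** (Unpinning). *Let $\xi$ be a pinned row of level $p$, let $N\ge1$, and let $\alpha\ge C(1+p/\log(e^2N))^{(d-1)/2}$. Then $\xi\le_{cx}\alpha\sum_{r\le N}G_r$.*

## 4 A Multi-scale Approach: Arbitrary Sets

### 4.1 Preliminaries

Fix $T$ and $m$. For $i\le m$, put
$$\ell_i=\log(e^2m/i),\qquad\sigma_i=\sup_{x\in T}|x|_{\ell_i}\in[R,\,R\,\ell_i^{d/2}].$$
A *pinned sequence* is $\xi_i=g_i^{J_i}\otimes z_i$, $i\le m$, where $J_i\ne\emptyset$ and $z_i\in\mathcal Z_{\ell_i}^{J_i^c}$ may depend on the Gaussian vectors with index less than $i$. For $a\in\mathbb R^m$, let
$$[a]=\sup_{\text{pinned sequences}}\mathbb E\Big\|\sum_ia_i\xi_i\Big\|_T.$$
This is a seminorm. It is nondecreasing in each $|a_i|$, since $z_i$ can be rescaled.

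**Definition 4** (Widths).
$$M=\mathbb E\Big\|\sum_{i\le m}\sigma_iG_i\Big\|_T,\qquad\Gamma=\sup_{\|a\|_2\le1}[a],\qquad W=\sup_{\|a\|_2\le1}\mathbb E\Big\|\sum_{i\le m}a_iG_i\Big\|_T.$$

The simpler quantity $W$ controls the other two.

**Lemma 3** (Relations between the widths). *We have $[\sigma]\asymp M$ and*
$$R^2\sqrt m\lesssim M\lesssim R\sqrt m\,W,\qquad W\le\Gamma\lesssim\ell_1^{(d-1)/2}W.$$

The logarithmic factor is attained by $T=\mathbb S^{n-1}\otimes e_1\otimes\cdots\otimes e_1$, on pinning the last $d-1$ modes.

### 4.2 Multi-resolution control of the largest coordinates

Let $v_k^*$ be the $k$-th largest of the numbers $|v_i|$, and let $\|v\|_{(k)}^2=\sum_{i\le k}(v_i^*)^2$. Put $L=\lfloor\log_2m\rfloor$.

**Lemma 4** (Multi-resolution property). *Let $T$ be finite with $R=1$, and let $A$ be as in Definition 1. There are maps $\pi_s:T\to T$, $0\le s\le L$, taking at most $2^{2^s}$ values, such that*
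$$\sup_{x\in T}\sum_{s\le L}2^{s/2}\|x-\pi_sx\|_2\lesssim M/\sqrt m.\tag{4}$$
*Let $\eta\ge1$ and $\lambda=C\eta^{d/2}$. With probability at least $1-2e^{-\eta}$, for all $x\in T$ and $k\le m$,*
$$\|Ax\|_{(k)}\le\lambda(\sqrt k\,\sigma_k+\Gamma),\tag{5}$$
$$\sum_{s<L}2^s\sigma_{2^s}\big(A(x-\pi_sx)\big)^*_{2^{s+1}}\le\lambda M.\tag{6}$$

The functional $\gamma_{2/d}$ in (1) comes from union bounds on heavy-tailed increments. We instead reveal the largest rows in dyadic blocks. On average the $i$-th row revealed is tilted by only $e^{O(\ell_i)}$, however large $T$ is, and Lemma 1 applies to it.

### 4.3 Embedding of arbitrary sets

**Theorem 2** (Two-sided Gordon inequality). *Let $T\subset(\mathbb R^n)^{\otimes d}$ be bounded, and let $m\ge1$.*

*(i) For Tensor-Subgaussian, $\mathbb E\,\delta(T)\lesssim(M+\Gamma^2)/m$. For $\eta\ge1$, with probability at least $1-4e^{-\eta}$,*
$$\delta(T)\lesssim\frac Mm+R^2\sqrt{\frac\eta m}+\eta^d\,\frac{\Gamma^2+R^2\ell_1^d}{m}.$$

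*(ii) For standard Gaussian factors,*
$$\mathbb E\,\delta(T)\asymp\frac{M+\Gamma^2}{m}.$$

For $d=1$ this is Theorem 1. For general $d$, $R\le1$ and $\epsilon\le1$, Lemma 3 shows that either of the conditions
$$m\gtrsim\epsilon^{-2}\Gamma^2,\qquad\qquad m\gtrsim W^2\big(\epsilon^{-2}+\epsilon^{-1}\log^{d-1}(em)\big)$$
gives $\mathbb E\,\delta(T)\le\epsilon$. For instance, the unit sphere of a $k$-dimensional subspace has $W\le\sqrt k$.

Conversely, for Gaussian factors, even $\mathbb E\sup_{x\in T}\|Sx\|_2^2\le2$ forces $m\gtrsim\Gamma^2$. Thus $\Gamma$ plays the role that Gaussian width plays for unstructured matrices.

## 5 Hadamard-based Embedding

The rows of Tensor-SRHT share the signs $D_j$, so this ensemble needs a separate argument. Put $\tau=\log(en)$.

### 5.1 Covering a randomly signed set

**Lemma 5.** *Let $U\subset\mathbb S^{n-1}$, $\eta\ge1$ and $\bar w=w(U)+\sqrt{\tau+\eta}$. With probability at least $1-Ce^{-\eta}$,*
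$$\sup_{u\in U}\|HDu\|_\infty\lesssim\bar w,\qquad\int_0^\infty\sqrt{\log\mathcal N(HDU,\|\cdot\|_\infty,t)}\,dt\lesssim\tau^{5/2}\bar w,$$
*where $\mathcal N$ denotes the covering number.*

### 5.2 Embedding of product sets

**Theorem 3** (Tensor-SRHT). *Let $0<\epsilon\le1/2$ and $\eta\ge1$. If*
$$m\ge C\epsilon^{-2}(\tau^5+\eta)\prod_j(w_j^2+\tau+\eta),$$
*then $\sup_{x\in T^\otimes}|\|Sx\|_2^2-1|\le\epsilon$ with probability at least $1-Ce^{-\eta}$.*

*Conversely, let $k_1,\dots,k_d\in[2,n]$ be powers of two. There are sets with $w_j^2\asymp k_j$ for which success with probability $0.9$ requires $m\gtrsim\epsilon^{-2}\prod_jw_j^2$.*

For example, take $T^j=\sqrt kB_1^n\cap\mathbb S^{n-1}$ with $2\le k\le n$. This set contains an $(n-2)$-sphere of radius $\asymp\sqrt{k/n}$, so (1) asks for at least of order $\epsilon^{-2}kn^{d-1}$ rows. Theorem 3 asks for $\epsilon^{-2}k^d\log^{d+5}n$.

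## 6 Applications

### 6.1 Low-rank signals

Let $T_r=\{x:\|x\|_2\le1\}\cap\sqrt r\,\mathrm{conv}(\pm T^\otimes)$. It contains every unit tensor in the span of $r$ orthogonal members of $T^\otimes$.

**Corollary 1.** *For Tensor-Subgaussian and $r\ge1$,*
$$\mathbb E\,\delta(T_r)\lesssim\sqrt{\frac rm}\sum_jw_j+\frac rm\prod_j(w_j^2+\log m).$$

The case $r=1$ recovers (2). Extending (2) to $T_r$ by convexity would make the $\epsilon^{-2}$ term of the embedding dimension quadratic in $r$. Here it is linear.

### 6.2 Sparse signals

**Corollary 2.** *Let $T$ be the set of unit tensors with at most $k$ nonzero entries, and let $n\ge2$. For Tensor-Subgaussian,*
$$\mathbb E\,\delta(T)\lesssim\sqrt{\frac{k\log n}m}+\frac{k\log^dn}m.$$
*For Gaussian factors and $k\le\sqrt n$, the reverse inequality also holds.*

## 7 Discussion

Jiang [12] asked for lower bounds on the embedding dimension for general sets. For Gaussian factors, Theorem 2 gives a matching one for the inner-product distortion.

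The results have three limits. We do not track the dependence on $d$, which [12] states explicitly. The lower bound cannot hold for all subgaussian laws, since sign factors have no distortion on $\{e_1^{\otimes d}\}$. Finally, Theorem 3 loses powers of $\log n$, so it need not improve (1) for sets of very small complexity.

## A Proofs for Section 3

Let $\nu$ denote standard Gaussian measure in the relevant dimension. We collect six facts.

**(A1)** Hypercontractivity gives $|y|_q\le(\frac{q-1}{p-1})^{|K|/2}|y|_p$ for $q\ge p\ge2$, and $|y|_2=\|y\|_2$. Hence $\mathcal Z_q^K\subset C(q/p)^{|K|/2}\mathcal Z_p^K$, and $\|z\|_2\le p^{|K|/2}$ on $\mathcal Z_p^K$. Also, the $L_1$ and $L_2$ norms of Gaussian polynomials of bounded degree are equivalent.

**(A2)** We have $\mathbb P(|\langle y,g^K\rangle|\ge c|y|_p)\ge ce^{-p}$. To see this, apply Paley–Zygmund to $|\langle y,g^K\rangle|^q$ with $q=\max(2,p/2d)$, and use (A1). Consequently the $L_1$ and $L_2$ norms of $\max_{r\le N}|\langle y,g_r^K\rangle|$ are of order $|y|_{\log(e^2N)}$.

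**(A3)** If $\|h^j\|_2\lesssim\sqrt p$ for all $j$, then $|\langle y,\bigotimes_jh^j\rangle|\lesssim|y|_p$. This follows by conditioning on the variables $\langle g^j,h^j\rangle$ and applying Jensen's inequality.

**(A4)** By [22, Corollary 1.2], a centered $\kappa$-subgaussian vector $v$ can be coupled with a standard Gaussian $g$ so that $v=C\,\mathbb E[g\mid v]$. Applying this to each factor gives $X=C\,\mathbb E[G\mid X]$. In particular $\|\langle X,y\rangle\|_{L_p}\lesssim|y|_p$.

**(A5) Replacement.** Suppose $(U_i)$ is adapted and, conditionally on the past, $U_i\le_{cx}V_i$ for a fixed law $V_i$. Then $\sum U_i\le_{cx}\sum V_i$ with independent $V_i$. To prove it, replace the terms from last to first.

**(A6) Coupling.** Let $y$ have law $\rho\le e^q\nu$. Then there are a fair coin $\theta\in\{0,1\}$ independent of $y$ and a vector $\tilde y\sim\nu$ with two properties. On $\{\theta=1\}$ we have $\|\tilde y-y\|_2\le\sqrt{2q}$. Given $y$ and $\theta=0$, the law of $\tilde y$ is at most $2\nu$.

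To prove (A6), let $B'$ be the $\sqrt{2q}$-neighbourhood of a closed set $B$. Gaussian isoperimetry gives
$$\nu(B')\ge\min\{1/2,e^q\nu(B)\}\ge\rho(B)/2.$$
Add a point $*$ that may be matched with anything. Strassen's marriage theorem [20] then couples $\frac12\rho+\frac12\delta_*$ with $\nu$ so that ordinary points move by at most $\sqrt{2q}$. The event $\theta=0$ corresponds to $*$. As usual, such couplings can be chosen measurably in a parameter.

**Proof of Lemma 1.** Tilt the coupling in (A4) by the density of $Y$. The Gaussian factors then have law at most $e^p\nu$, and the conditional expectation is unchanged. By Jensen's inequality, we may therefore assume $Y=y^1\otimes\cdots\otimes y^d$, where $(y^j)$ has law at most $e^p\nu$.

For a bounded random tensor $x$, define
$$F(x)=\sup\mathbb E\langle x,g^J\otimes z\rangle.$$
The supremum is over $J\subset[d]$ and over couplings of $x$ with a standard Gaussian $(g^j)_{j\in J}$ and a random $z\in\mathcal Z_p^{J^c}$ that is independent of $(g^j)_{j\in J}$. We claim that every coupling of $x$ and $Y$ satisfies
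$$\mathbb E\langle x,Y\rangle\lesssim F(x).\tag{7}$$

The claim implies the lemma. Take $x$ to be a subgradient of $\Phi$ at $Y$. For a nearly optimal coupling,
$$\mathbb E\Phi(Cg^J\otimes z)\ge\mathbb E\Phi(Y)+\mathbb E\langle x,Cg^J\otimes z-Y\rangle\ge\mathbb E\Phi(Y),$$
and we then condition on $z$.

We prove (7) by induction on $d$. Write $x[\cdot]$ for partial contraction. Let $\Psi_J$ be the supremum of $\mathbb E|x[g^J]|_p$ over couplings of $x$ with a standard Gaussian $(g^j)_{j\in J}$. Choosing $z$ as a function of $x$ gives $\Psi_\emptyset\le F(x)$.

*Step 1: reduction to $\Psi_J$.* Apply (A6) to $(y^j)$, conditionally independently of $x$. On $\{\theta=1\}$, expand $\bigotimes_j(\tilde y^j+(y^j-\tilde y^j))$ and use (A3). This yields $\mathbb E|\langle x,Y\rangle|\lesssim\sum_J\Psi_J$. It remains to show that, for $J\ne\emptyset$,
$$\Psi_J\lesssim F(x)+\sum_{I\subsetneq J}\Psi_I.\tag{8}$$

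*Step 2: making the two groups of modes independent.* Fix a coupling of $x$ with $g=(g^j)_{j\in J}$, and put $K=J^c$. Given $(x,g)$, draw $u=(u^j)_{j\in K}$ as follows. With probability $1/2$, draw it from $\nu$. Otherwise, draw it from $\nu$ conditioned on
$$\langle x[g^J],u^K\rangle\ge c|x[g^J]|_p.$$
If $K=\emptyset$, read $u=u^K$ as a sign and its reference law as uniform.

By (A2) and symmetry, the conditional density of $u$ lies in $[1/2,Ce^p]$. Moreover,
$$\mathbb E\langle x,g^J\otimes u^K\rangle\gtrsim\mathbb E|x[g^J]|_p.$$
For $I\subset J$, Hölder's inequality and Fubini's theorem give
$$\mathbb E\big[\,|x[g^I\otimes u^K]|_p\,\big|\,x,g\big]\le(Ce^p)^{1/p}\,|x[g^I]|_p.\tag{9}$$

By Bayes' rule, the law of $g$ given $u$ is at most $2Ce^p\nu$. Apply (A6) to this conditional law, independently of $x$ given $(g,u)$. We obtain a standard Gaussian $\tilde g$ independent of $u$, and a coin $\theta$ independent of $(x,g,u)$.

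On $\{\theta=1\}$, expansion and (A3) give
$$|\langle x,(\tilde g^J-g^J)\otimes u^K\rangle|\lesssim\sum_{I\subsetneq J}|x[g^I\otimes u^K]|_p.$$
Given $(x,g,u)$ and $\theta=0$, the mean of $|\langle x,\tilde g^J\otimes u^K\rangle|$ is at most $2|x[u^K]|_p$. Using (9), we conclude that
$$c\,\mathbb E|x[g^J]|_p\le\mathbb E\langle x,\tilde g^J\otimes u^K\rangle+C\sum_{I\subsetneq J}\Psi_I.\tag{10}$$

*Step 3: induction.* If $K=\emptyset$, the first term on the right of (10) is at most $F(x)$. This is the only case when $d=1$.

Otherwise that term equals $\mathbb E\langle x',u^K\rangle$, where $x'=\mathbb E[x[\tilde g^J]\mid u]$ is a bounded tensor on fewer than $d$ modes. The law of $u$ is at most $e^{Cp}\nu$. By induction and (A1), the term is $\lesssim F(x')$.

Finally, $F(x')\le F(x)$. Indeed, realize a pair $(\hat g,z)$ admissible for $x'$ conditionally independently of everything else given $x'$. Since $x'$ is a function of $u$, the pair is independent of $\tilde g$. Hence $((\tilde g,\hat g),z)$ is admissible for $x$, and it gives the same expectation. This proves (8). ∎

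**Proof of Lemma 2.** Let $\xi=g^J\otimes z$ and $K=J^c$. Sample the $K$-factors of $N$ rows. Consider randomized rules that choose an index $\hat r$ and a sign $\varepsilon$ from these factors.

The attainable values of $\mathbb E[\varepsilon g_{\hat r}^K]$ form a convex set with support function $\mathbb E\max_r|\langle y,g_r^K\rangle|$. By (A1), (A2) and $|K|\le d-1$, this is at least $2|y|_p/\alpha$. So some rule has $\alpha\,\mathbb E[\varepsilon g_{\hat r}^K]=z$.

Take $g=(g^j)_{j\in J}$ independent of all this. Give row $\hat r$ these $J$-factors, with one of them multiplied by $\varepsilon$. Give the other rows fresh $J$-factors. The resulting rows $G_1,\dots,G_N$ are i.i.d. copies of $G$, and
$$\xi=\alpha\,\mathbb E[G_{\hat r}\mid g]=\alpha\,\mathbb E\Big[\sum_rG_r\,\Big|\,g\Big].\tag{11}$$
Jensen's inequality finishes the proof. ∎

## B Proofs for Section 4

By monotone convergence we may take $T$ finite. Put $p_s=\ell_{2^s}$. By (A1),
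$$\sigma_i\lesssim(\ell_i/\ell_k)^{d/2}\sigma_k\quad(i\le k),\qquad\text{and so}\qquad\sum_{i\le k}\sigma_i^2\lesssim k\sigma_k^2.\tag{12}$$
We also use the integers $N_i=\lceil\sqrt{m/i}\rceil$. They satisfy $\log(e^2N_i)\asymp\ell_i$ and $\sum_{i\le k}N_i\le3\sqrt{mk}$.

**Proof of Lemma 3.** The contraction principle gives $M\ge R\,\mathbb E\|\sum_iG_i\|_T\gtrsim R^2\sqrt m$. Also $M\le\|\sigma\|_2W\lesssim R\sqrt m\,W$. Taking every $J_i=[d]$ shows that $W\le\Gamma$ and $M\le[\sigma]$. Lemma 2 with $N=1$, together with (A5), gives $\Gamma\lesssim\ell_1^{(d-1)/2}W$.

With $N=N_i$, the same two results give
$$[\sigma]\lesssim\mathbb E\Big\|\sum_i\sigma_i\sum_{r\le N_i}G_{ir}\Big\|_T.$$
List these rows consecutively. A row of group $i$ has position $j\le3\sqrt{mi}$. Therefore $\ell_{\lceil j/3\rceil}\ge\ell_i/2$ and $\sigma_i\lesssim\sigma_{\lceil j/3\rceil}$. Contraction and the triangle inequality give $[\sigma]\lesssim M$. ∎

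The next lemma is the main step.

**Lemma 6** (Selection). *Let $2^{L'+1}-1\le m$ and $\eta\ge1$. For $0\le s\le L'$, let $t_s,b_s\ge0$, and let $\pi_s$ be a tensor-valued map on $T$ with at most $2^{2^s}$ values. Suppose that with probability at least $e^{-\eta\ell_1}$ there exist $x\in T$ and disjoint sets $I_s\subset[m]$ with*
$$|I_s|=2^s,\qquad|\langle X_i,x-\pi_sx\rangle|\ge t_s\quad(i\in I_s).$$
*Put $a_i=b_s$ for $2^s\le i<2^{s+1}$, and $a_i=0$ for the remaining $i\le m$. Then*
$$\sum_s2^sb_st_s\lesssim\eta^{d/2}\Big([a]+\sup_{x\in T}\sum_s2^sb_s|x-\pi_sx|_{p_s}\Big).$$

*Proof.* Condition on the event, and choose $x$ and the $I_s$ measurably. List the rows of $I_0,I_1,\dots$, each set in increasing order of index. Change their signs to obtain $Y_1,\dots,Y_q$, where $q=2^{L'+1}-1$ and
$$\langle Y_i,x-c_i\rangle\ge t_s,\qquad c_i:=\pi_sx,\qquad 2^s\le i<2^{s+1}.$$
Reveal the variables in the order $\pi_0x,Y_1,\pi_1x,Y_2,Y_3,\pi_2x,\dots$. Let $\mathcal F_{i-1}$ be generated by those preceding $Y_i$.

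*Entropy of the selection.* A union bound over index sets and signs shows that the law of $(Y_i)_{i<2^{s+1}}$ has density at most
$$B_s=e^{\eta\ell_1}\prod_{r\le s}2^{2^r}\binom m{2^r}$$
with respect to the product of copies of $\mu$. Here $\log B_s\lesssim\eta2^sp_s$. The same density bound holds jointly with the labels $\pi_0x,\dots,\pi_sx$, under counting measure.

Let $\rho_i$ be the conditional density of $Y_i$ given $\mathcal F_{i-1}$. The labels have total entropy at most $2^{s+1}$, so the chain rule gives
$$\sum_{i<2^{s+1}}\mathbb E\log\rho_i(Y_i)\le\log B_s+2^{s+1}.$$
Each summand is nonnegative, and the negative part of $\log\rho_i(Y_i)$ has mean at most $1/e$. Put $\chi_i=\mathbf 1\{\rho_i(Y_i)\le e^{C\eta\ell_i}\}$. For large $C$, Markov's inequality gives
$$\sum_{2^s\le i<2^{s+1}}\mathbb E\chi_i\ge2^{s-1}.\tag{13}$$

Let $X'\sim\mu$ be independent of everything. Given $\mathcal F_{i-1}$, we have $\chi_iY_i\le_{cx}\chi_iY_i+(1-\chi_i)X'$, and the right side has law at most $(e^{C\eta\ell_i}+1)\mu$. By Lemma 1 and (A1), with $\lambda=C\eta^{d/2}$,
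$$\mathbb E[\Phi(\chi_iY_i)\mid\mathcal F_{i-1}]\le\max_J\sup_{z\in\mathcal Z_{\ell_i}^{J^c}}\mathbb E_g\Phi(\lambda g^J\otimes z)\tag{14}$$
for every convex Lipschitz $\Phi$ determined by $\mathcal F_{i-1}$.

*Backward induction.* For $u\in\mathbb R^T$, define
$$V_q(u)=\max_{y\in T}u(y),\qquad V_{i-1}(u)=\sup_\xi\mathbb E\,V_i\big(u+\lambda a_i\langle\xi,\cdot\rangle\big),$$
where $\xi$ ranges over pinned rows of level $\ell_i$. Each $V_i$ is convex, nondecreasing and 1-Lipschitz in the supremum norm, and it commutes with adding constants. Also $V_{i-1}\ge V_i$. Choosing near-maximizers successively produces a pinned sequence, so $V_0(0)\le\lambda[a]$.

Set
$$u_i(y)=\sum_{k\le i}a_k\big(\langle\chi_kY_k,y-c_k\rangle-\lambda|y-c_k|_{\ell_k}\big).$$
Both $u_{i-1}$ and $c_i$ are $\mathcal F_{i-1}$-measurable. Apply (14) to
$$\Phi(v)=V_i\big(u_{i-1}+a_i\langle v,\cdot-c_i\rangle-\lambda a_i|\cdot-c_i|_{\ell_i}\big).$$

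- If $J=\emptyset$, the definition of $\mathcal Z_{\ell_i}^{[d]}$ gives $\Phi(\lambda z)\le V_i(u_{i-1})\le V_{i-1}(u_{i-1})$.
- If $J\ne\emptyset$, drop the last term. The quantity $\langle g^J\otimes z,c_i\rangle$ is constant on $T$ and has mean zero. So $\mathbb E_g\Phi(\lambda g^J\otimes z)\le V_{i-1}(u_{i-1})$.

Hence $\mathbb EV_i(u_i)\le\mathbb EV_{i-1}(u_{i-1})$, and so $\mathbb Eu_q(x)\le V_0(0)\le\lambda[a]$. Together with (13), this is the assertion. ∎

**Proof of Lemma 4.** *The nets.* We use [21, Theorem 6.8.3]. It says that a class $\mathcal H$ of centered square-integrable functions, with $E=\mathbb E\sup_{f\in\mathcal H}|\sum_{i\le m}f(G_i)|$, lies in a sum $\mathcal H_1+\mathcal H_2$ satisfying
$$\gamma_2(\mathcal H_1,L_2)\lesssim E/\sqrt m,\qquad\mathbb E\sup_{f\in\mathcal H_2}\sum_{i\le m}|f(G_i)|\lesssim E.$$
Apply this to $\{\langle\cdot,x\rangle:x\in T\}$, for which $E\le M$. Members of $\mathcal H_2$ have $L_1$ norm $\lesssim M/m$.

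Pull a nearly optimal admissible sequence of partitions of $\mathcal H_1$ back to $T$, and let $\pi_s$ pick one point in each cell. If $d_s(x)$ is the $L_2$ diameter of the corresponding cell of $\mathcal H_1$, then
$$\|x-\pi_sx\|_2\lesssim\|\langle G,x-\pi_sx\rangle\|_{L_1}\lesssim d_s(x)+M/m.$$
Multiplying by $2^{s/2}$ and summing over $s\le L$ gives (4).

*Rounding.* Suppose nonnegative numbers $y_0,\dots,y_{L'}$ sum to at least $2B$. Then they dominate nonnegative multiples $y_s'$ of $B/(L'+1)$ that sum to $B$. There are at most $4^{L'}\le m^2$ such profiles. So if the $y_s$ depend on $x$ and $A$, and $\sup_x\sum_sy_s\ge2B$ with probability above $e^{-\eta}/m$, then one fixed profile is dominated with probability at least $e^{-3\eta\ell_1}$.

*Proof of (5).* Fix $k$, and take $L'$ maximal with $2^{L'+1}-1\le k$. Put $y_s=2^s((Ax)^*_{2^{s+1}-1})^2$, so that $\|Ax\|_{(k)}^2\le2\sum_sy_s$. For $B$ and a profile as above, apply Lemma 6 with $3\eta$ and
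$$\pi_s=0,\qquad t_s=(2^{-s}y_s')^{1/2},\qquad b_s=t_s/\sqrt B.$$
Here $I_s$ consists of the coordinates of ranks $2^s,\dots,2^{s+1}-1$. Since $\|a\|_2=1$, Cauchy–Schwarz and (12) give $\sqrt B\lesssim\eta^{d/2}(\Gamma+\sqrt k\sigma_k)$. So (5) fails for this $k$ with probability at most $e^{-\eta}/m$. Sum over $k$.

*Proof of (6).* The sum is empty if $m=1$. Otherwise take $L'=L-1$, and let $y_s$ be the summands in (6). Among the $2^{s+1}$ largest coordinates of $A(x-\pi_sx)$, at least $2^s$ lie outside $I_0\cup\dots\cup I_{s-1}$. Thus Lemma 6 applies with $b_s=\sigma_{2^s}$ and $t_s=y_s'/(2^s\sigma_{2^s})$. It gives
$$B\lesssim\eta^{d/2}\Big([\sigma]+\sup_x\sum_s2^sp_s^d\|x-\pi_sx\|_2\Big)\lesssim\eta^{d/2}M.$$
The last step uses Lemma 3, (4) and $2^{s/2}p_s^d\lesssim\sqrt m$. ∎

**Proof of Theorem 2(i).** Normalize $R=1$. Replacing $T$ by $\{(x\pm y)/2:x,y\in T\}$ leaves $R,\sigma_i,M,\Gamma$ unchanged. By polarization, it therefore suffices to bound
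$$Z=\sup_{x\in T}\big|\|Ax\|_2^2-m\|x\|_2^2\big|.$$
Take the maps of Lemma 4, and set $\pi_{-1}x=0$ and $\Delta_s=\pi_sx-\pi_{s-1}x$. By (4) and $M\gtrsim\sqrt m$,
$$\sum_{s=0}^L\big(\sqrt{m2^s}+2^sp_s^d\big)\big(\|\Delta_s\|_2+\|x-\pi_sx\|_2\big)\lesssim M.\tag{15}$$

Let $\eta\ge1$ and $\lambda=C\eta^{d/2}$. Say that row $i$ *passes level $s$* if
$$|\langle X_i,\pi_sx\rangle|\le\lambda\sigma_{2^s}\quad\text{and}\quad|\langle X_i,\Delta_s\rangle|\le\lambda p_s^{d/2}\|\Delta_s\|_2.$$
By (A1), (A4) and Markov's inequality, it fails with probability at most $2e^{-10\eta p_s}$. Let $s(i)\in\{-1,\dots,L\}$ be the last level before its first failure, with $s(i)=L$ if it never fails. Define
$$f_i=\langle X_i,x\rangle,\qquad\tilde f_i=\langle X_i,\pi_{s(i)}x\rangle,\qquad h_i=f_i-\tilde f_i.$$

There are at most $2^{2^{s+1}}$ chains $(\pi_0x,\dots,\pi_sx)$, and at most $e^{2^sp_s}$ sets of $2^s$ rows. So with probability at least $1-e^{-\eta}$, for all $x$ and $s$, fewer than $2^s$ rows fail level $s$. In that case
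$$\#\{i:s(i)<u\}<2^{u+1}\qquad(0\le u\le L).\tag{16}$$
We bound the three terms of
$$\sum_i(f_i^2-\mathbb Ef_i^2)=\sum_i(\tilde f_i^2-\mathbb E\tilde f_i^2)+m\,\mathbb E(\tilde f_1^2-f_1^2)+\sum_i(f_i^2-\tilde f_i^2).$$

*Term 1.* Write
$$\tilde f_i^2=\sum_{s=0}^L\mathbf 1\{s(i)\ge s\}\big(\langle X_i,\pi_sx\rangle^2-\langle X_i,\pi_{s-1}x\rangle^2\big).$$
The $s$-th summand depends on $x$ only through the chain up to level $s$. It is bounded by $C\lambda^2p_s^d\|\Delta_s\|_2$, and its $L_2$ norm is $\lesssim\|\Delta_s\|_2$. Apply Bernstein's inequality and a union bound over chains. With probability at least $1-e^{-\eta}$, for all $x$, the absolute value of Term 1 is
$$\lesssim\sum_s\big(\sqrt{m\eta2^s}+\lambda^2p_s^d\eta2^s\big)\|\Delta_s\|_2\lesssim\eta^{d+1}M.$$

*Term 2.* We have $\mathbb P(s(1)=s)^{1/2}\lesssim2^s/m$ for every $s$, trivially so for $s=L$. Cauchy–Schwarz and (15) bound the absolute value of Term 2 by
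$$C\sum_{s=-1}^L2^s\|x-\pi_sx\|_2\lesssim M.$$

*Term 3.* Work on the event where (5), (6) and (16) hold. Since $|\tilde f_i|\le\lambda\sigma_{2^{s(i)}}$, (16) gives $\tilde f_k^*\lesssim\lambda\sigma_k$.

Let $k_0$ be the largest $k\le m$ with $k\sigma_k^2\le\Gamma^2$, or $0$ if there is none. By (5) and (12), the $\|\cdot\|_{(k_0)}$ norms of $f$, $\tilde f$ and $h$ are $\lesssim\lambda\Gamma$. For $k>k_0$, (5) gives $f_k^*\le2\lambda\sigma_k$. By the rearrangement inequality,
$$\sum_i|f_i^2-\tilde f_i^2|\le\sum_kh_k^*(f_k^*+\tilde f_k^*)\lesssim\lambda^2\Gamma^2+\lambda\sum_k\sigma_kh_k^*.$$

The indices $k\le3$ contribute $\lesssim\lambda\sigma_1(\sigma_1+\Gamma)\lesssim\lambda(M+\Gamma^2)$ to the last sum, because $\sigma_1^2\le\ell_1^d\lesssim\sqrt m$.

For the other indices, put $\omega_u=\lambda\sum_{s>u}p_s^{d/2}\|\Delta_s\|_2$. If $s(i)\ge u$, then $|h_i|\le|\langle X_i,x-\pi_ux\rangle|+\omega_u$. By (16), for $u\le L-2$,
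$$h^*_{2^{u+2}}\le\big(A(x-\pi_ux)\big)^*_{2^{u+1}}+\omega_u.$$
Now use (6), (15) and $\sum_{u<s}2^up_u^{d/2}\lesssim2^sp_s^{d/2}$ to get
$$\sum_{k\ge4}\sigma_kh_k^*\le\sum_{u\le L-2}2^{u+2}\sigma_{2^u}h^*_{2^{u+2}}\lesssim\lambda M.$$

*Conclusion.* We have shown that $Z\lesssim\eta^{d+1}(M+\Gamma^2)$ with probability at least $1-4e^{-\eta}$. Integration gives the bound in expectation.

For the stated tail we use [1, Theorem 4]. Let $Z'$ be the supremum of a centered empirical process with independent summands, total variance at most $v$, and envelope $F$. For $\alpha\in(0,1]$, that theorem gives
$$Z'\le2\mathbb EZ'+C\sqrt{v\eta}+C_\alpha\eta^{1/\alpha}\big\|\max_iF(X_i)\big\|_{\psi_\alpha}\tag{17}$$
with probability at least $1-4e^{-\eta}$. Take $\alpha=1/d$, $v\lesssim m$ and $F=\|\cdot\|_T^2+1$. By (5) with $k=1$, the Orlicz norm is $\lesssim\ell_1^d+\Gamma^2$. ∎

## C Proofs for Section 5

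**Proof of Lemma 5.** We use Talagrand's inequality: a convex $K$-Lipschitz function of independent signs exceeds its mean by $CK\sqrt t$ with probability at most $Ce^{-t}$.

Each function $\sup_u|(HDu)_i|$ is convex and 1-Lipschitz in the signs, with mean $\lesssim w(U)$. A union bound gives the first assertion.

For the second, let $U_\rho=(U-U)\cap\rho B_2^n$. Given a set $I$ of $k$ rows $H_i$ of $H$ and independent signs $\varepsilon_i$, put
$$y=\sum_{i\in I}\varepsilon_iH_i,\qquad\phi(D)=\mathbb E_\varepsilon\sup_{u\in U_\rho}\langle y,Du\rangle.$$
We have $\mathbb E\|y\|_\infty\lesssim\sqrt{k\tau}$. Thus $\phi$ is convex, with Lipschitz constant $\lesssim\min(\rho,2)\sqrt{k\tau}$. By contraction, $\mathbb E\phi\lesssim\sqrt{k\tau}\,w(U)$. Take a union bound over all $I$ and any $O(\tau)$ prescribed values of $\rho$. With probability at least $1-Ce^{-\eta}$,
$$\phi(D)\le C_1\big(\sqrt{k\tau}\,\bar w+\rho k\tau\big),\qquad C_1\ge1.$$
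We use the values $\rho=t/(2C_1\tau)$ for dyadic $t\in[1/n,2\sqrt n]$.

A set $V$ *$t$-shatters* $I$ if there are levels $c_i$ such that, for every sign pattern, some $v\in V$ has $\varepsilon_i(v_i-c_i)\ge t$ on $I$. If $HDU_\rho$ $t$-shatters $I$, then $\phi(D)\ge kt$. Hence $k\lesssim\tau\bar w^2/t^2$.

By [4], a subset of $[-b,b]^n$ that $t$-shatters no set of more than $k$ coordinates has $\log\mathcal N(\cdot,\|\cdot\|_\infty,Ct)\lesssim k\log^2(2+nb/t)$. For $k=0$ this holds because the diameter is at most $2t$. In our case $b=\rho\sqrt n\le t\sqrt n$.

Sudakov's inequality covers $U$ by $\exp(Cw(U)^2/\rho^2)$ translates of $U_\rho$. Altogether,
$$\log\mathcal N(HDU,\|\cdot\|_\infty,Ct)\lesssim\tau^3\bar w^2/t^2.$$
Integrate the square root. Radii below $C/n$ contribute $O(1)$ by the volumetric bound. ∎

**Proof of Theorem 3.** Condition on signs for which Lemma 5 holds in every mode. The rows are then independent. They sample the functions
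$$(i_1,\dots,i_d)\mapsto\prod_j(HD_ju^j)_{i_j}$$
at uniform points of $[n]^d$. These functions have mean square one and are bounded by $K=C\prod_j\bar w_j$. Changing one factor at a time shows that their entropy integral in the supremum norm is $\lesssim\tau^{5/2}K$.

We finish as in [18]. Let $\delta'=\sup_{x\in T^\otimes}|\|Sx\|_2^2-1|$. On the sample, $\|f^2-f'^2\|_2\le2\sqrt{m(1+\delta')}\,\|f-f'\|_\infty$. Symmetrization and Dudley's bound give
$$\mathbb E\delta'\lesssim\tau^{5/2}K\sqrt{(1+\mathbb E\delta')/m}.$$
Hence $\mathbb E\delta'\le\epsilon/4$ for the stated $m$. Now apply (17) with $\alpha=1$, $v\le mK^2$ and $F\le K^2+1$.

For the converse, let $T^j$ be the unit sphere on the first $k_j$ coordinates, and take $u^j=D_j\mathbf 1_{[k_j]}/\sqrt{k_j}\in T^j$. A fraction $1/k_j$ of the entries of $HD_ju^j$ equal $\sqrt{k_j}$, and the rest vanish. With $k=\prod_jk_j$, it follows that
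$$\|S(u^1\otimes\cdots\otimes u^d)\|_2^2\sim\frac km\,\mathrm{Bin}(m,1/k).$$
By binomial anticoncentration, this lies within $\epsilon$ of $1$ with probability $0.9$ only if $m\gtrsim k/\epsilon^2$. ∎

## D Additional Details for Section 6

**Proof of Corollary 1.** We may take the $T^j$ finite and symmetric. Put $\Pi=\prod_j(w_j^2+\ell_1)$. We show that
$$\Gamma(T^\otimes)^2\lesssim\Pi,\qquad M(T^\otimes)\lesssim\sqrt m\sum_jw_j+\Pi.\tag{18}$$
This suffices by Theorem 2, because $\|\cdot\|_{T_r}\le\sqrt r\|\cdot\|_{T^\otimes}$ and $\sigma_i(T_r)\le\ell_i^{d/2}\asymp\sigma_i(T^\otimes)$.

*Bound on $\Gamma$.* Put $\zeta_j=\prod_{k\ne j}(\|g^k\|_{T^k}+\sqrt{\ell_1})$. Given a pinned row of level at most $\ell_1$, choose $j_0\in J$ and use a fresh Gaussian vector in mode $j_0$. Conditionally on $g^1,\dots,g^d$, the row defines a Gaussian process in $(u^1,\dots,u^d)$.

Change one factor at a time and use $\|z\|_2\le\ell_1^{|J^c|/2}$. This bounds the canonical distance of the process by
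$$\sum_j\zeta_j\big(\|u^j-u'^j\|_2^2+\langle g^j,u^j-u'^j\rangle^2\big)^{1/2}.$$
By Sudakov–Fernique, replacing the process with
$$\sqrt d\sum_j\zeta_j\langle h^j+\beta^jg^j,u^j\rangle$$
can only increase the expected supremum, even after a deterministic function is added. Here $h^j$ and $\beta^j$ are fresh standard Gaussian vectors and scalars.

The new process does not depend on $(J,z)$. So we can replace the rows of a pinned sequence from last to first, and obtain
$$[a]\le\sqrt d\sum_j\mathbb E\Big\|\sum_ia_i\zeta_{ij}(h_i^j+\beta_i^jg_i^j)\Big\|_{T^j}\lesssim\|a\|_2\sum_jw_j\|\zeta_j\|_{L_2}\lesssim\|a\|_2\sqrt\Pi.$$
The middle step uses that $\zeta_j$ is independent of $g^j$.

*Bound on $M$.* Every $x\in T^\otimes$ has $|x|_{\ell_i}=\sigma_i$. By (20) below,
$$M\lesssim\mathbb E\sup_u\sum_i\beta_i\prod_j\langle g_i^j,u^j\rangle,$$
where $\beta_i$ is a product of $d$ fresh standard Gaussians.

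Chevet's inequality replaces the factors $\langle g_i^j,u^j\rangle$ of one mode by scalar Gaussians, at a cost of $w_j\,\mathbb E\sup_{v\in V}\|v\|_2$. Here $V\subset\mathbb R^m$ consists of the products of the remaining factors. It is the image of a product set under a Gaussian row-wise tensor matrix of order $2d-1$, in which at least $d$ of the sets are $\{\pm e_1\}$. By (5) with $k=m$ and the bound on $\Gamma$,
$$\mathbb E\sup_{v\in V}\|v\|_2\lesssim\sqrt m+\ell_1^{d/2}\prod_{k\ne j}(w_k+\sqrt{\ell_1}).$$
After all $d$ replacements, the remaining term is at most $\sqrt m$. Summing the costs proves (18). ∎

**Proof of Corollary 2.** Apply Corollary 1 with $T^j=\{e_1,\dots,e_n\}$ and $r=k\le n^d$. The extra term $k\log^dm/m$ is $\lesssim k\log^dn/m$ if $m\le n^{2d}$, and it is $\lesssim\sqrt{k/m}$ otherwise.

For the lower bound, $T$ contains $u\otimes e_{l_2}\otimes\cdots\otimes e_{l_d}$ for every $k$-sparse unit vector $u$. For $k\le\sqrt n$, these vectors $u$ have width $\asymp\sqrt{k\log n}$. Hence $\Gamma^2\ge(\mathbb E\|G\|_T)^2\gtrsim k\log^dn$. Fixing $l_2,\dots,l_d$ gives $M\ge\mathbb E\|\sum_iG_i\|_T\gtrsim\sqrt{mk\log n}$. Now use Theorem 2(ii). ∎

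## E Tightness of the Embedding Dimension

**Proof of Theorem 2(ii).** For a bilinear form $B$, write $\|B\|=\sup_{x,y\in T}|B(x,y)|$. With independent signs $\varepsilon_i$, put
$$Q=\mathbb E\Big\|\sum_{i\le m}\varepsilon_iG_i\otimes G_i\Big\|.$$
Desymmetrization gives $Q\le2m\,\mathbb E\delta(T)+\sqrt mR^2$.

The variable $\langle G,x\rangle$ is conditionally Gaussian, so $\operatorname{Var}\langle G,x\rangle^2\ge2\|x\|_2^4$. By (A1), $m\,\mathbb E\delta(T)\gtrsim\sqrt mR^2$. Hence $Q\lesssim m\,\mathbb E\delta(T)$, and it suffices to show that $M+\Gamma^2\lesssim Q$.

*Step 1: decoupling.* Let $G_i'$ be independent copies of the $G_i$. We claim that, for $x\in T$,
$$M_x:=\mathbb E\Big\|\sum_i\langle G_i',x\rangle G_i\Big\|_T\lesssim Q.\tag{19}$$
We use the Gaussian rotation familiar from the Maurey–Pisier argument. Put
$$G(t)=\bigotimes_j(g^j\cos t+g'^j\sin t),\qquad P(t)=\langle G(t),x\rangle.$$
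For each $t$, $G(t)$ has the law of $G$.

Let $\mathcal T_d$ be the space of trigonometric polynomials of degree at most $d$. A product of two nonzero members is nonzero. By compactness, $\|P\|_\infty\|q\|_\infty\lesssim\|Pq\|_{L_2}$ for $P,q\in\mathcal T_d$. So the functional $Pq\mapsto P(\pi/2)q(0)$ on $P\mathcal T_d$ has bounded $L_2$ norm. Its Riesz representer $\psi$ lies in $\mathcal T_{2d}$, and therefore $\|\psi\|_\infty\le C$. If $P=0$, take $\psi=0$.

Applying the representation to each coordinate of $G(t)$ gives, for $t$ uniform on the circle,
$$\langle G',x\rangle G=\mathbb E_t\big[\psi(t)\langle G(t),x\rangle G(t)\big].$$
Use this in each row, after inserting the signs $\varepsilon_i$ by symmetry. Jensen's inequality moves $\mathbb E_t$ outside the norm, and contraction removes $\psi$. This proves (19).

*Step 2: $M\lesssim Q$.* Let $\beta_i=|\langle G_i',x\rangle|$. By (A2), there is an integer $K=K(d)$ such that $\mathbb P(\beta_1\ge c|x|_{\ell_i})\ge i/(Km)$ for all $i\le m$. A binomial variable with mean at least $i$ is at least $i$ with probability at least $1/2$. So, among $Km$ copies, $\mathbb E\beta_i^*\gtrsim|x|_{\ell_i}$.

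Symmetry, exchangeability, Jensen's inequality and contraction now give
$$\mathbb E\Big\|\sum_{i\le m}|x|_{\ell_i}G_i\Big\|_T\lesssim\mathbb E\Big\|\sum_{i\le Km}\beta_i^*G_i\Big\|_T\le KM_x.\tag{20}$$
For each partition $\mathcal P$, choose $x_{\mathcal P}\in T$ maximizing $\|\cdot\|_{\mathcal P}$. By (3), $\sigma_i\lesssim\sum_{\mathcal P}|x_{\mathcal P}|_{\ell_i}$ for all $i$. Hence $M\lesssim\sum_{\mathcal P}M_{x_{\mathcal P}}\lesssim Q$.

*Step 3: $\Gamma^2\lesssim Q$.* Fix $\|a\|_2\le1$, and let $I=\{i:|a_i|>\sigma_i/\sqrt Q\}$. Then $\sum_{i\in I}\sigma_i^2\le Q$. By Lemma 3 and Step 2,
$$[a\mathbf 1_{I^c}]\le[\sigma]/\sqrt Q\lesssim\sqrt Q.$$

Fix a pinned sequence $(\xi_i)$. At step $i$, carry out the construction (11) with $N_i$ rows $G_{ir}$, a constant $\alpha$, and fresh auxiliary randomness. Let $Y_i$ be the selected row. Given the Gaussian vectors defining the pinned sequence, $Y_i$ has mean $\xi_i/\alpha$. By Jensen's inequality and Cauchy–Schwarz,
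$$\Big(\mathbb E\Big\|\sum_{i\in I}a_i\xi_i\Big\|_T\Big)^2\le\alpha^2\,\mathbb E\Big\|\sum_{i\in I}Y_i\otimes Y_i\Big\|.\tag{21}$$

Let $\Sigma_i$ be the conditional mean of $Y_i\otimes Y_i$ given the earlier steps. By (A2),
$$\|\Sigma_i\|\le\sup_{x\in T}\mathbb E\max_{r\le N_i}\langle G_{ir},x\rangle^2\lesssim\sigma_i^2.$$
Conditionally on the earlier steps, symmetrization and Jensen's inequality give
$$Y_i\otimes Y_i-\Sigma_i\le_{cx}2\varepsilon\,Y_i\otimes Y_i\le_{cx}2\sum_{r\le N_i}\varepsilon_{ir}G_{ir}\otimes G_{ir}.$$
There are at most $3m$ rows in all. By (A5), the expectation on the right of (21) is at most $C\sum_{i\in I}\sigma_i^2+6Q\lesssim Q$.

Thus $[a\mathbf 1_I]\lesssim\sqrt Q$, and so $[a]\lesssim\sqrt Q$. Taking the supremum over $a$ completes the proof. ∎
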